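# The Speed Limit of Highway Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The highway operator of Wang et al. (2024) maximizes expected $n$-step returns over the lookahead depth $n$. If transitions are deterministic and the optimal policy follows a behavioral policy until it collects a final reward, one iteration solves the task, whatever the delay. We ask how many iterations the same task takes when transitions are random, so that each depth must be chosen before the noise is seen. For random walks without drift and a fixed Lipschitz reward profile without ties, accuracy $\varepsilon$ takes $(1/\lambda+o(1))\log^2(1/\varepsilon)$ iterations at all sufficiently long horizons. Here $\lambda$ is a Hardy constant of the region in which the agent keeps moving, and $1/\lambda=8$ for every convex region in every dimension. The proof determines the rate of the classical iteration for the least excessive majorant of Brownian motion. In the worst case over rewards, at horizon $H$ in dimension $d$, the number of iterations is $H^{\max(0,1-2/d)}$ up to logarithms. A drift replaces $d$ by $d+1$.

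## 1 Introduction

One-step dynamic programming moves a reward backward by one transition per iteration, which is slow when rewards are delayed. Wang et al. (2024) proposed the *highway operator*, which backs up the best expected return over a set of behavioral policies and lookahead depths. They proved that it is a $\gamma$-contraction with the optimal value function (VF) as its fixed point, and that from below it is never slower than the Bellman operator. These guarantees leave the size of the gain open.

The gain can be large. Suppose that the optimal policy follows a behavioral policy for a while and then ends the episode. Under deterministic transitions some depth lands exactly on the right moment, and one iteration is enough. Under random transitions the right moment is random, whereas the maximum over depths stands outside the expectation. This suggests our question:

> *How many highway iterations does a single departure from the behavioral policy cost under random transitions?*

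We answer it for behavioral policies that move as a random walk, in three parts.

1. We isolate a *timing issue*: $k$ iterations are worth about as much as $k$ observations of the state, each scheduled at the previous one (Section 3).
2. For a fixed reward profile we find the exact long-horizon rate. The error after $k$ iterations is $\exp(-(\sqrt\lambda+o(1))\sqrt k)$, where $\lambda$ is the best constant in a Hardy inequality (Section 4.1). The limiting iteration is a textbook construction in optimal stopping. The only earlier rates for it that we know of are the polynomial ones given by equally spaced observations.
3. We determine the worst case over all rewards up to logarithms. In the plane, an undirected random walk needs polylogarithmically many iterations, while a walk with drift needs about $H^{1/3}$. The upper bound extends to arbitrary additional actions and to several departures (Section 4.2).

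## 2 Preliminaries

Consider a Markov decision process (MDP) with discount $\gamma=e^{-1/H}$, where $H\ge2$ is the *horizon*. Let $\mathcal B$ and $\mathcal B^\pi$ be the Bellman optimality and expectation operators on state VFs, and let $V^*$ be the optimal VF. We write $\|\cdot\|$ for the supremum norm and $\log$ for the natural logarithm.

**Highway Optimality Operator.** For a set $\widehat\Pi$ of behavioral policies and a set $\mathcal N$ of depths,
$$\mathcal GV=\sup_{\pi\in\widehat\Pi}\ \sup_{n\in\mathcal N}\ \max_{n'\in\{1,n\}}(\mathcal B^\pi)^{n'-1}\mathcal BV .$$
We allow all depths, $\mathcal N=\{1,2,\dots\}$, and put $V_{k+1}=\mathcal GV_k$.

**Stopping gridworlds.** The nonterminal states are $\mathbb Z^d$. The action *stop* pays $r(x)\in[0,1]$ and ends the episode. The action *move* pays nothing and adds an independent copy of a step $\xi$. The support of $\xi$ is finite, and the differences of its points generate $\mathbb Z^d$. We call $b=\mathbb E\xi$ the *drift* and write $\Sigma$ for the covariance.

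The behavioral policy always moves. Let $X_t$ be its trajectory, $P$ its transition operator, and $T=\gamma P$. Starting from $V_0=0$,
$$V_{k+1}=\sup_{n\ge0}T^n\max(r,TV_k).\tag{1}$$

**Remark 1.** The Highway Generalized and Softmax Operators, and the versions with fewer depths, are pointwise at most $\mathcal G$. Since $\mathcal G$ is monotone, our lower bounds apply to them too. Keeping only depths up to $N$ lowers $V_k$ by at most $k\gamma^N$, so the upper bounds also hold for large finite sets of depths.

## 3 The Timing Issue of the Highway Operator

If the step were deterministic, then $V_1=\sup_nT^nr$ would already equal $V^*$. With noise, $V_1$ is only the value of the best *fixed* waiting time. To describe later iterates, define
$$\mathcal Mf=\sup_{n\ge0}T^nf,\qquad U_k=\mathcal M^kr .$$
Thus $U_k$ is the value of an agent that makes $k$ further observations, schedules each at the previous one, and stops at the last.

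**Lemma 1.**

1) *For $k\ge1$, we have $U_k\le V_k\le U_{2k}\le V^*$.*

2) *If $r$ is $L$-Lipschitz, then $V_k\le U_k+kL\,\mathbb E|\xi|$.*

3) *Let $0=t_0\le\dots\le t_j$ be bounded random times, with each $t_{i+1}$ a function of $(t_i,X_{t_i})$. Then $U_{k+j}(x)\ge\mathbb E_x[\gamma^{t_j}U_k(X_{t_j})]$.*

Appendix A contains the proofs of this and all later results.

**MDP Example 1.** Let $d=1$, let $\xi$ be uniform on $\{-1,0,1\}$, and let $r(z)=g(z/\sqrt{2H/3})$ with $g(x)=\min(|x|,1)$. As $H\to\infty$, the agent should move while the rescaled state satisfies $|x|<x^*\approx0.85$, where $\sqrt2x^*\tanh(\sqrt2x^*)=1$. The limiting VF is a multiple of $\cosh(\sqrt2x)$ on this interval and equals $g$ outside it.

**Long depths overshoot.** The following calculation is only motivation. At rescaled distance $\delta$ from the stopping region, a wait of length $t$ enters that region with probability about $e^{-\delta^2/2t}$. Once the error is $e^{-\Lambda}$, waits longer than $\delta^2/2\Lambda$ cost more than they can gain. If a wait shrinks the error by the fraction $\lambda t/\delta^2$, then $\Lambda$ grows by $\lambda/2\Lambda$ per iteration. This predicts $\Lambda^2\approx\lambda k$.

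**Summary.** The usable depth shrinks both near the stopping region and as the accuracy improves. The next section quantifies the resulting loss of speed.

## 4 Convergence Speed under Random Transitions

### 4.1 Exact Rate for a Fixed Reward Profile

Fix a Lipschitz function $g:\mathbb R^d\to[0,1]$. Let $W$ be standard Brownian motion and $S_tf(x)=\mathbb E_x[e^{-t}f(W_t)]$. The long-horizon counterparts of $V^*$ and $V_k$ are
$$v(x)=\sup_\tau\mathbb E_x[e^{-\tau}g(W_\tau)],\qquad u_0=g,\qquad u_{k+1}=\sup_{t\ge0}S_tu_k,\tag{2}$$
where $\tau$ ranges over stopping times.

We use the following standard facts (Peskir and Shiryaev, 2006). The function $v$ is Lipschitz and satisfies $S_tv\le v$. The process $e^{-t}v(W_t)$ is a martingale until it leaves $\{v>g\}$. Consequently $\nu=v-\frac12\Delta v$ is a nonnegative measure that vanishes on $\{v>g\}$.

Fix $x_0$ with $v(x_0)>g(x_0)$, since elsewhere the error is zero. Then $\nu\ne0$, because otherwise $v=S_tv\to0$. Let $D$ be the connected component of $\{v>g\}$ containing $x_0$, and let $\delta(x)=\operatorname{dist}(x,D^c)$. Define the *Hardy constant*
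$$\lambda=\inf_{0\neq\varphi\in C_c^\infty(D)}\frac{\mathcal E(\varphi)}{\int\varphi^2/\delta^2},\qquad \mathcal E(\varphi)=\int\Big(\tfrac12|\nabla\varphi|^2+\varphi^2\Big).$$
Define $\lambda_\nu$ in the same way with $\delta_\nu(x)=\operatorname{dist}(x,\operatorname{supp}\nu)$ in place of $\delta$. Then $\lambda\le\lambda_\nu<\infty$.

We call $D$ *tie-free* if $\partial D\subset\operatorname{supp}\nu$. This means that no boundary point has a neighborhood in which moving remains optimal. In that case $\lambda_\nu=\lambda$. MDP Example 1 is tie-free.

**Theorem 1.** *As $k\to\infty$,*
$$e^{-(\sqrt{\lambda_\nu}+o(1))\sqrt k}\ \le\ v(x_0)-u_k(x_0)\ \le\ e^{-(\sqrt\lambda-o(1))\sqrt k}.$$
*In particular, if $D$ is tie-free, then*
$$\lim_{k\to\infty}\frac{\log\big(v(x_0)-u_k(x_0)\big)}{\sqrt k}=-\sqrt\lambda .$$

The region $D$ need not be bounded or smooth. The lower bound shows that a nonzero error never decays geometrically, whatever the reward. In the tie-free case, the decay is root-exponential exactly when $\lambda>0$.

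To return to the gridworld, assume $b=0$. Put $J=(H\Sigma)^{-1/2}$ and $r(z)=g(Jz)$. Let $z_H$ be a lattice point nearest to $J^{-1}x_0$, and let $K_g(H,\varepsilon)$ be the least $k$ with $V^*(z_H)-V_k(z_H)\le\varepsilon$.

**Theorem 2.** *Let $D$ be tie-free.*

1) *As $\varepsilon\to0$, uniformly in $H\ge\varepsilon^{-20}$,*
$$\frac{K_g(H,\varepsilon)}{\log^2(1/\varepsilon)}\longrightarrow\frac1\lambda\in(0,\infty].$$

2) *If $D$ is convex, then $\lambda=1/8$, so $K_g(H,\varepsilon)=(8+o(1))\log^2(1/\varepsilon)$.*

The constant 8 does not depend on the dimension, the step distribution, or the size and shape of the convex region. It applies to every tie-free problem on the line.

**Remark 2.** Nonconvex regions can be slower. The planar annulus $\{a<|x|<1\}$ occurs as a tie-free $D$, and it has $1/\lambda\ge c\log^2(1/a)$ for small $a$.

### 4.2 Worst-Case Rate over All Rewards

We now allow any drift and any reward, including rewards that vary from cell to cell. Define
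$$K(H,\varepsilon)=\sup_{r:\mathbb Z^d\to[0,1]}\min\{k:\|V^*-V_k\|\le\varepsilon\},$$
$$d_*=\begin{cases}d,&b=0,\\ d+1,&b\ne0,\end{cases}\qquad \alpha=\max\Big(0,\,1-\frac2{d_*}\Big).$$

**Theorem 3.** *There are $c,C>0$, depending only on the law of $\xi$, such that for $H\ge2$ and $0<\varepsilon\le c$,*
$$cH^\alpha\ \le\ K(H,\varepsilon)\ \le\ CH^\alpha\log^C(H/\varepsilon).$$

**Drift adds one dimension.** Consider a planar agent with five possible steps: east, west, north, south, or none. If these are equally likely, polylogarithmically many iterations suffice for every reward. If east has probability $0.8$ and each other step has probability $0.05$, some rewards require order $H^{1/3}$ iterations. The drifting agent passes many targets that it might hit but usually misses, and each one needs an observation.

The upper bound extends beyond stopping problems. Take any MDP on $\mathbb Z^d$ with bounded rewards, possibly with a terminal state, in which some $\pi\in\widehat\Pi$ moves by the step $\xi$. The other actions are arbitrary. Let $V^{[m]}$ be the best value of an agent that follows $\pi$ except at $m$ or fewer adaptively chosen time steps.

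**Corollary 1.** *If $V_0=V^\pi$, $m\ge1$, $0<\varepsilon\le c$ and $k\ge CmH^\alpha\log^C(mH/\varepsilon)$, then*
$$V_k\ge V^{[m]}-\varepsilon\|V^*-V^\pi\|.$$

### 4.3 Comparison with Value Iteration and Policy Iteration

In the setting of Theorem 2, $k$ steps of value iteration only account for stopping before time $k$. Hence $\mathcal B^k0\le r+C\sqrt{k/H}$, and small constant accuracy takes $\Omega(H)$ iterations.

In MDP Example 1 we have $Tr(z)<r(z)$ for $z\ne0$. Policy iteration started from the policy that always stops therefore enlarges its moving region by at most one cell on each side per iteration, a known effect (Reisinger and Witte, 2012). It needs $\Omega(\sqrt H)$ iterations. The highway count in Theorem 2 does not grow with $H$.

| Behavioral dynamics | Rewards | Highway iterations |
|---|---|---|
| Deterministic | any | $1$ |
| No drift, any $d$ | fixed tie-free profile | $(1/\lambda+o(1))\log^2(1/\varepsilon)$ |
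| No drift and $d\le2$, or drift and $d=1$ | worst case | polylogarithmic |
| No drift, $d\ge3$ | worst case | $\widetilde\Theta(H^{1-2/d})$ |
| Drift, $d\ge2$ | worst case | $\widetilde\Theta(H^{1-2/(d+1)})$ |

*Table 1: The cost of one departure. The tilde hides powers of $\log(H/\varepsilon)$.*

## 5 Related Work

The operator is due to Wang et al. (2024), and we analyze it without modification. Bertsekas and Yu (2012) place a full optimal stopping problem inside policy iteration. That avoids the timing issue, at the price of a nonlinear inner problem.

The description of $v$ as a least excessive majorant goes back to Dynkin (1963), and the convergence of (2) is proved in Øksendal (2003, Section 10.1). Bayraktar and Kravitz (2015) study an analogous recursion for quickest detection with $k$ scheduled observations and prove convergence without a rate. Dupuis and Wang (2005) show that observing a one-dimensional diffusion at spacing $h$ gives an error of order $h$. Moriarty (2025) constructs a different iteration that converges from above. Grill, Valko and Munos (2018) approximate the maximum of a Brownian path with $O(\log^2(1/\varepsilon))$ evaluations, which may go back in time. We know of no earlier root-exponential upper or lower bound for (2).

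The closest precedent for Theorem 3 is the analysis of walk on spheres by Binder and Braverman (2012). They show that this algorithm comes within $h$ of the boundary in $O(\log^2(1/h))$ expected steps in the plane and $O(h^{-(2-4/d)})$ steps for $d\ge3$, and that these rates are tight. With $h=H^{-1/2}$ this is our exponent without drift, and we borrow their idea of counting steps scale by scale. Their bounds concern one rule for spatial jumps. Theorem 3 concerns the best choice of waiting times, holds for all rewards, and includes drift.

The Hardy constant of convex domains is treated by Marcus, Mizel and Pinchover (1998), and the version with a zeroth-order term by Brezis and Marcus (1997). Our barrier is a variant of the strong barriers of Ancona (1986), built with the exponential weights of Agmon (1982). Chen et al. (2026) derive Hardy inequalities from quantiles of Brownian exit times.

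## 6 Conclusions

Under random transitions, the speed of the highway operator is set by how well the moment of departure can be scheduled in advance. For diffusive motion and a fixed reward profile, the horizon drops out and a Hardy constant gives the exact rate. For arbitrary rewards, a power of the horizon remains once $d_*\ge3$. Exact rates for tasks in which departures recur indefinitely remain open.

## References

- S. Agmon (1982). *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations.* Princeton.
- A. Ancona (1986). On strong barriers and an inequality of Hardy for domains in $\mathbb R^n$. *J. London Math. Soc.* 34.
- E. Bayraktar and R. Kravitz (2015). Quickest detection with discretely controlled observations. *Sequential Anal.* 34. arXiv:1212.4717.
- D. Bertsekas and H. Yu (2012). Q-learning and enhanced policy iteration in discounted dynamic programming. *Math. Oper. Res.* 37.
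- I. Binder and M. Braverman (2012). The rate of convergence of the walk on spheres algorithm. *Geom. Funct. Anal.* 22. arXiv:0810.3343.
- H. Brezis and M. Marcus (1997). Hardy's inequalities revisited. *Ann. Scuola Norm. Sup. Pisa* 25.
- Y. Chen, J. Xiao, D. Yang, W. Yuan and Y. Zhang (2026). Capacitary trapping and Brownian escape: a sharp Hardy principle for absorbing media. arXiv:2608.26663.
- P. Dupuis and H. Wang (2005). On the convergence from discrete to continuous time in an optimal stopping problem. *Ann. Appl. Probab.* 15.
- E. Dynkin (1963). The optimum choice of the instant for stopping a Markov process. *Soviet Math. Dokl.* 4.
- J.-B. Grill, M. Valko and R. Munos (2018). Optimistic optimization of a Brownian. *NeurIPS.*
- M. Marcus, V. Mizel and Y. Pinchover (1998). On the best constant for Hardy's inequality in $\mathbb R^n$. *Trans. Amer. Math. Soc.* 350.
- J. Moriarty (2025). Iterated harmonic envelopes for multidimensional optimal stopping. arXiv:2505.09725.
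- B. Øksendal (2003). *Stochastic Differential Equations*, 6th ed. Springer.
- G. Peskir and A. Shiryaev (2006). *Optimal Stopping and Free-Boundary Problems.* Birkhäuser.
- C. Reisinger and J. Witte (2012). On the use of policy iteration as an easy way of pricing American options. *SIAM J. Financial Math.* 3.
- W. Richter (1958). Multi-dimensional local limit theorems for large deviations. *Theory Probab. Appl.* 3.
- Y. Wang, M. Strupl, F. Faccio, Q. Wu, H. Liu, M. Grudzień, X. Tan and J. Schmidhuber (2024). Highway reinforcement learning. arXiv:2405.18289.

## Appendix A. Theoretical Analysis

The positive constants $c,C$ may change from line to line.

### A.1 Proof of Lemma 1

We have $V_1=U_1\ge r\ge V_0$, so the sequence $V_k$ is nondecreasing by monotonicity. For $k\ge1$, equation (1) then gives
$$\mathcal MV_k\le V_{k+1}\le\mathcal M\max(V_k,TV_k).$$
Part 1 follows from $\max(V_k,TV_k)\le\mathcal MV_k$ and $\mathcal MV^*=V^*$.

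For part 2, translation invariance shows that each $V_k$ is $L$-Lipschitz. Hence $\max(V_k,TV_k)\le V_k+L\,\mathbb E|\xi|$, and we conclude by induction.

For part 3, the strong Markov property and the definition of $\mathcal M$ make $\gamma^{t_i}U_{k+j-i}(X_{t_i})$ a supermartingale in $i$. ∎

### A.2 Proof of Theorem 1: Upper Bound

Put $e_k=v-u_k\ge0$, and let $\tau$ be the exit time from $D$. By Lévy's maximal inequality, as $s\to0$,
$$q(s):=\mathbb P_0\Big(\max_{t\le s}|W_t|\ge1\Big)\le2\,\mathbb P_0(|W_s|\ge1)=e^{-(1+o(1))/(2s)}.\tag{3}$$

We may assume $\lambda>0$. Fix $0<\mu'<\mu<\lambda$. Choose $\rho_0$ large enough that $\mu(1/\lambda+\rho_0^{-2})=1-2\theta$ with $\theta>0$, and put $\rho=\min(\delta,\rho_0)$. Since $\rho^{-2}\le\delta^{-2}+\rho_0^{-2}$, every $\varphi\in H^1$ with compact support in $D$ satisfies
$$\mu\int\varphi^2/\rho^2\le(1-2\theta)\,\mathcal E(\varphi).\tag{4}$$

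**Step 1: a barrier.** We construct $\psi\in C^2(D)$ with
$$-\tfrac12\Delta\psi+\psi-\mu\rho^{-2}\psi=1/\rho,\qquad\psi\ge c\rho.\tag{5}$$

Exhaust $D$ by increasing smooth open sets $D_j\Subset D$. By (4) and the Lax–Milgram theorem, the equation has a solution $\psi_j\in H_0^1(D_j)$. Testing against its negative part gives $\psi_j\ge0$.

Let $\omega(x)=e^{-\sqrt{2\theta}|x|}$, so that $\frac12|\nabla\omega|^2=\theta\omega^2$. Testing against $\psi_j\omega^2$ gives
$$\mathcal E(\psi_j\omega)-\mu\int\frac{(\psi_j\omega)^2}{\rho^2}=\theta\int(\psi_j\omega)^2+\int\frac{\psi_j\omega^2}{\rho}.$$
By (4) and Cauchy–Schwarz,
$$\theta\,\mathcal E(\psi_j\omega)\le\|\omega\|_{L^2}\big(\mathcal E(\psi_j\omega)/\mu\big)^{1/2}.$$
So $(\psi_j)$ is bounded in $H^1_{\rm loc}(D)$, and a weak limit point $\psi\ge0$ solves the equation in $D$. The coefficients are locally Lipschitz, so $\psi\in C^2(D)$ by interior regularity.

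Let $\sigma$ be the exit time from $B(x,\rho(x)/2)$. On this ball $\rho\le\frac32\rho(x)$, so Itô's formula gives
$$\psi(x)\ge\mathbb E_x\int_0^\sigma\frac{e^{-t}}{\rho(W_t)}\,dt\ge\frac{2\,\mathbb E_x[1-e^{-\sigma}]}{3\rho(x)}\ge c\rho(x).$$
The last inequality uses Brownian scaling and $\rho\le\rho_0$.

**Step 2: a short wait contracts the barrier.** We claim that there is $s_0\in(0,1]$ such that, for $x\in D$, $s\le s_0$ and $t=s\rho(x)^2$,
$$\mathbb E_x[e^{-t}\psi(W_t);\,t<\tau]\le(1-\mu's)\,\psi(x).\tag{6}$$

Let $Y_t=e^{-t}\psi(W_t)\mathbf 1_{t<\tau}$. By (5), Itô's formula in $D_j$ and Fatou's lemma, both $Y_t$ and $Y_t\exp(\mu\int_0^t\rho(W_h)^{-2}dh)$ are supermartingales, the second being set to zero from $\tau$ on.

Choose $\eta\in(0,1)$ with $\mu/(1+\eta)^2>\mu'$, and now let $\sigma$ be the exit time from $B(x,\eta\rho(x))$. The second supermartingale gives
$$\mathbb E_x[Y_t;\,t<\sigma]\le e^{-\mu s/(1+\eta)^2}\psi(x).$$
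By rotational symmetry, $\sigma$ and $W_\sigma$ are independent. The first supermartingale therefore gives
$$\mathbb E_x[Y_t;\,\sigma\le t]\le\mathbb P_x(\sigma\le t)\,\mathbb E_x\psi(W_\sigma)\le\frac{q(s/\eta^2)}{\mathbb E_xe^{-\sigma}}\,\psi(x).$$
Since $\rho\le\rho_0$, the denominator is bounded below uniformly in $x$. By (3), the numerator is $o(s)$. Adding the two estimates proves (6).

**Step 3: the cost of overshooting.** With $t$ as above, we have
$$v(x)=\mathbb E_x[e^{-t\wedge\tau}v(W_{t\wedge\tau})],\qquad u_{k+1}(x)\ge S_tu_k(x).$$
Also $v=g$ on $\partial D$ and $u_k\ge g$. The strong Markov property yields
$$e_{k+1}(x)\le\mathbb E_x[e^{-t}e_k(W_t);\,t<\tau]+\mathbb P_x(\tau\le t)\sup_{h\le t}\|g-S_hg\|.$$
Since $g$ is bounded and Lipschitz, the last term is at most $Cq(s)\sqrt t\le Cq(s)\psi(x)$. Hence, on $D$,
$$e_k\le a\psi\quad\Longrightarrow\quad e_{k+1}\le\big((1-\mu's)a+Cq(s)\big)\psi.\tag{7}$$

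**Step 4: induction.** Fix $0<\beta<\beta'<\sqrt{\mu'}$. Put $s_k=1/(2\beta'\sqrt k)$ and $a_k=Me^{-\beta\sqrt k}$ with $M\ge1$. By (3), $q(s_k)e^{\beta\sqrt k}=o(k^{-1/2})$. So there is $k_0$, independent of $M$, such that for $k\ge k_0$ we have $s_k\le s_0$ and
$$(1-\mu's_k)a_k+Cq(s_k)\le\Big(1-\frac{\beta}{2\sqrt k}\Big)a_k\le a_{k+1}.$$

The function $v-g$ is bounded, Lipschitz and zero on $\partial D$. Thus $e_{k_0}\le v-g\le C\rho\le C\psi$, and we can choose $M$ so that $e_{k_0}\le a_{k_0}\psi$. By (7), $e_k\le Me^{-\beta\sqrt k}\psi$ for all $k\ge k_0$. Finally, $\beta$ can be taken arbitrarily close to $\sqrt\lambda$. ∎

### A.3 Proof of Theorem 1: Lower Bound

Let $R_t=v-S_tv$ be the loss from waiting for time $t$. The error obeys the exact recursion
$$e_{k+1}=\inf_{t\ge0}\,(R_t+S_te_k).\tag{8}$$
Since $v$ is bounded, $\nu$ is tempered, and differentiating $S_hv$ in $h$ gives
$$R_t(x)=\int_0^t\!\!\int e^{-h}(2\pi h)^{-d/2}e^{-|x-y|^2/2h}\,\nu(dy)\,dh.\tag{9}$$
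In particular, $R_t$ is nonnegative and nondecreasing in $t$.

Fix $\mu>\lambda_\nu$ and $\kappa>1$, and put $w=\delta_\nu^{-2}$. Choose a smooth connected open set $\Omega\Subset D$ that contains $x_0$ and the support of a test function with $\mathcal E(\varphi)<\mu\int w\varphi^2$. On $\overline\Omega$ the weight $w$ is positive and Lipschitz. The principal Dirichlet eigenfunction $\phi\in C^2(\overline\Omega)$ satisfies
$$-\tfrac12\Delta\phi+\phi=\mu_0w\phi,\qquad0<\mu_0<\mu,$$
and we normalize it so that $0<\phi\le1$ in $\Omega$. Extend $\phi$ and $w\phi$ by zero.

**Step 1: short waits gain little.** The outward normal derivative of $\phi$ is nonpositive, so Green's formula gives
$$\partial_tS_t\phi\ge-\mu_0S_t(w\phi).$$
Choose $\eta>0$ such that $\mu_0w(y)\le\frac12(\mu_0+\mu)w(x)$ whenever $x,y\in\overline\Omega$ and $|x-y|\le\eta$. By compactness, $\int_{B(x,\eta/2)}\phi\ge c$ on $\overline\Omega$. Comparing Gaussian densities, the points with $|y-x|>\eta$ contribute at most $Ce^{-3\eta^2/8t}S_t\phi(x)$ to $S_t(w\phi)(x)$.

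For small $t$, uniformly in $x\in\Omega$, it follows that $\partial_tS_t\phi(x)\ge-\mu w(x)S_t\phi(x)$. Integrating, for all small $s$ and all $x\in\Omega$,
$$tw(x)\le s\quad\Longrightarrow\quad S_t\phi(x)\ge e^{-\mu s}\phi(x).\tag{10}$$

**Step 2: long waits lose too much.** Choose $\eta'>0$ with $(1+\eta')^3<\kappa$. The $\nu$-measure of the open ball $B(x,(1+\eta')\delta_\nu(x))$ is positive and lower semicontinuous in $x$. It is therefore bounded below on $\overline\Omega$.

Take $t=s/w(x)$, and restrict (9) to this ball and to $h\in[t/(1+\eta'),t]$. This gives $R_t(x)\ge cs^{1-d/2}e^{-(1+\eta')^3/2s}$ for $s\le1$. By monotonicity in $t$, for all small $s$ and all $x\in\Omega$,
$$tw(x)\ge s\quad\Longrightarrow\quad R_t(x)\ge e^{-\kappa/2s}.\tag{11}$$

**Step 3: induction.** By (8), (10) and (11), there is $s_0>0$ such that for $0<s\le s_0$, on all of $\mathbb R^d$,
$$e_k\ge a\phi\quad\Longrightarrow\quad e_{k+1}\ge\min\big(e^{-\kappa/2s},\,ae^{-\mu s}\big)\phi.\tag{12}$$
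Since $e_0>0$ on $\overline\Omega$, using $s=s_0$ shows that every $e_k$ dominates a positive multiple of $\phi$.

Let $\beta=\sqrt{\kappa\mu}$ and $s_k=\kappa/(2\beta\sqrt{k+1})$. Then
$$e^{-\kappa/2s_k}=e^{-\beta\sqrt{k+1}},\qquad\mu s_k=\frac\beta{2\sqrt{k+1}}\le\beta\big(\sqrt{k+1}-\sqrt k\big).$$
Choose $k_0$ with $s_{k_0}\le s_0$, and then $c_0\in(0,1]$ with $e_{k_0}\ge c_0e^{-\beta\sqrt{k_0}}\phi$. By (12), $e_k\ge c_0e^{-\beta\sqrt k}\phi$ for all $k\ge k_0$. Evaluate at $x_0$, and let $\mu\downarrow\lambda_\nu$ and $\kappa\downarrow1$. ∎

### A.4 Proofs of Theorem 2 and Remark 2

**Part 1.** Rescale states by $J$ and extend the discrete problem to $\mathbb R^d$ by $Tf(x)=\gamma\,\mathbb Ef(x+J\xi)$. All VFs involved lie in the class $\mathcal F$ of $[0,1]$-valued functions whose Lipschitz constant is at most that of $g$.

Mollifying $f\in\mathcal F$ at scale $h$ changes it by $O(h)$ and makes its third derivatives $O(h^{-2})$. The step $J\xi$ has mean zero, covariance $I/H$ and third absolute moment $O(H^{-3/2})$. Replacing the steps by Gaussian ones, one at a time (Lindeberg's method), gives
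$$\|T^nf-S_{n/H}f\|\le Ch+Ce^{-n/H}nH^{-3/2}h^{-2}\le CH^{-1/6}\tag{13}$$
for all $n$, where we chose $h=H^{-1/6}$. Also $\|S_tf-S_{t'}f\|\le C|t-t'|^{1/2}$. Induction and Lemma 1 now give
$$\|V_k-u_k\|\le CkH^{-1/6}\qquad(k\ge1).$$

Next let $n=\lceil H^{8/9}\rceil$ and $\theta=n/H$. Round stopping times up to multiples of $n$ in the discrete problem, and of $\theta$ in the continuous one. This loses at most $C\sqrt\theta$ in each. The two restricted values are the fixed points of the $e^{-\theta}$-contractions $f\mapsto\max(g,T^nf)$ and $f\mapsto\max(g,S_\theta f)$ on $\mathcal F$. By (13), they differ by at most $CH^{-1/6}/\theta$. Thus $\|V^*-v\|\le CH^{-1/18}$.

Returning to lattice coordinates, we obtain
$$\big|V^*(z_H)-V_k(z_H)-e_k(x_0)\big|\le CkH^{-1/18}.$$
Fix $a>0$, and let $k=\lceil a\log^2(1/\varepsilon)\rceil$ and $H\ge\varepsilon^{-20}$. The right side is $o(\varepsilon)$, while Theorem 1 gives $e_k(x_0)=\varepsilon^{\sqrt{a\lambda}+o(1)}$. For small $\varepsilon$, the error is therefore below $\varepsilon$ if $a\lambda>1$ and above $\varepsilon$ if $a\lambda<1$. Since $V_k$ is nondecreasing, part 1 follows.

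**Part 2.** Every convex domain $D\neq\mathbb R^d$ satisfies $\int|\nabla\varphi|^2\ge\frac14\int\varphi^2/\delta^2$ for $\varphi\in C_c^\infty(D)$, and $\frac14$ is optimal for a half-space (Marcus, Mizel and Pinchover, 1998). Hence $\lambda\ge1/8$.

For the converse, let $y\in\partial D$ be nearest to $x_0$. Then $D$ contains $B(x_0,\delta(x_0))$ and lies in the half-space tangent to this ball at $y$. Take a nearly optimal test function for the half-space and shrink it toward $y$. Its support eventually lies in the ball, where $\delta$ is at most the distance to the tangent hyperplane. The term $\int\varphi^2$ becomes negligible under the scaling. Hence $\lambda\le1/8$. ∎

**Remark 2.** Let $D$ be the annulus and $f(x)=\mathbb E_xe^{-\tau}$, where $\tau$ is its exit time. The function $f$ is positive, Lipschitz, equal to 1 off $D$, and satisfies $S_tf\le f$. For large $M$, the reward $g=(1-M\delta)_+$ is below $f$ on $D$ and equal to it elsewhere. So $v=f$. The measure $\nu$ is Lebesgue measure on the interior of $D^c$, so $D$ is tie-free.

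Take $\varphi(x)=\chi(\log|x|/\log a)$ with a fixed nonzero $\chi\in C_c^\infty(\frac12,1)$. Then $\mathcal E(\varphi)\le C/\log(1/a)$, whereas $\int\varphi^2/\delta^2\ge\int\varphi^2/|x|^2\ge c\log(1/a)$. ∎

### A.5 Proof of Theorem 3: Upper Bound

Write $p_t(z)=\mathbb P_0(X_t=z)$. We use four standard estimates.

**(R1)** For large $t$ and $y=z-tb$ with $|y|\le2t^{2/3}$, the probability $p_t(z)$ is within constant factors of $t^{-d/2}\exp(-y^\top\Sigma^{-1}y/2t)$. This follows from the local limit theorem of Richter (1958), whose correction to the exponent is $O(|y|^3/t^2)$.

**(R2)** $\mathbb P_0(\max_{j\le t}|X_j-jb|\ge u)\le Ce^{-cu^2/t}$, by Hoeffding's maximal inequality.

**(R3)** $p_t(z)\le Ct^{-d/2}e^{-c|z-tb|^2/t}$ for $t\ge1$. To see this, split the walk into two halves and combine (R2) with $\sup_zp_t(z)\le Ct^{-d/2}$.

**(R4)** Let $G_n=\sum_{j\le n}p_j(0)$. If $I$ consists of at most $n+1$ consecutive times, decomposing at the first visit gives
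$$\sum_{t\in I}p_t(a-x)\le G_n\,\mathbb P_x(X_t=a\text{ for some }t\in I).$$

By (R3), $G_n$ is bounded if $b\ne0$ or $d\ge3$. Otherwise it is $O(\log n)$ for $d=2$ and $O(\sqrt n)$ for $d=1$. Put $\bar n=n$ if $b=0$ and $\bar n=\sqrt n$ if $b\ne0$. In both cases
$$n^{d/2}/\bar n=n^{d_*/2-1}.$$

Let $A=\{V^*=r\}$, and let $\tau$ be its hitting time. Let $N$ be the power of two in $[H,2H)$. Let $\ell=\lceil C_0\log(H/\varepsilon)\rceil$, and let $\eta=Ce^{-c\ell^2}$ be the bound in (R2) for $u=\ell\sqrt t$. We take $C_0$ large, so that in particular $N\eta\le\varepsilon/4$.

For $n=2,4,\dots,N$, define
$$F_n=\{y\in\mathbb Z^d:\ |y+jb-a|\le\ell\sqrt n\ \text{ for some }a\in A\text{ and integer }0\le j\le n\}.$$
If $y\notin F_n$, then $\mathbb P_y(\tau\le n)\le\eta$.

**Step 1: entering $F_n$ often forces a hit.** Let $m=n\ell^6$. We claim that for all $x$,
$$\mathbb P_x(X_m\in F_n)\le\kappa_n\,\mathbb P_x(\tau\le2m)+\eta,\qquad\kappa_n=C\ell^{4d+1}\max(1,n^{d_*/2-1}).\tag{14}$$

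Except with probability $\eta$, $X_m$ is one of the at most $C(\ell\sqrt m)^d$ points $y$ with $|y-x-mb|\le\ell\sqrt m$. Fix such a $y\in F_n$, with $a$ and $j$ as in the definition of $F_n$.

For integers $t\in[m+j,\,m+j+\bar n]\subset[m,2m]$, the vectors $a-x-tb$ and $y-x-mb$ differ by at most $2\ell\sqrt n$. Since $\ell\sqrt m\le m^{2/3}$, (R1) applies to both $p_t(a-x)$ and $p_m(y-x)$. Their exponents differ by $O(\ell^2\sqrt{n/m})=O(1)$, so $p_t(a-x)\ge c\,p_m(y-x)$. By (R4),
$$p_m(y-x)\le C\,\frac{G_n}{\bar n}\,\mathbb P_x(\tau\le2m).$$
Summing over $y$ proves (14).

**Step 2: counting at each scale.** Let $Z_n$ count the multiples $t$ of $n$ with $0\le t<\tau\wedge N$ and $X_t\in F_n$. For $t\ge m$, applying (14) at time $t-m$ gives
$$\mathbb P_x(t<\tau,\,X_t\in F_n)\le\kappa_n\,\mathbb P_x(t-m<\tau\le t+m)+\eta.$$
Summing over $t$ gives $\mathbb E_xZ_n\le\ell^6+2\ell^6\kappa_n+N\eta$. Also $Z_n\le N/n$. Since $\min\{N/n,\max(1,n^{d_*/2-1})\}\le N^\alpha$, we obtain
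$$1+\sum_n\mathbb E_xZ_n\le C\ell^{4d+8}H^\alpha=:B.\tag{15}$$

**Step 3: the schedule.** Starting from $[0,N)$, halve an interval $[t,t+n)$ with $n\ge2$ whenever $X_t\in F_n$, and continue recursively. Let $0=t_0<t_1<\cdots$ be the endpoints of the resulting partition.

To find $t_{i+1}$, take the largest dyadic subinterval of $[0,N)$ that starts at $t_i$, and pass to left halves as long as the rule requires. Thus $t_{i+1}$ is a function of $(t_i,X_{t_i})$. Freeze the sequence once $t_i=N$ or $X_{t_i}\in A$. Put $j=\lceil8B\rceil$.

If $t_j>\tau$, then $\tau$ lies strictly inside a dyadic interval $[t,t+n)$ with $n\ge2$ and $X_t\notin F_n$. There are fewer than $N$ such dyadic intervals, so $\mathbb P_x(t_j>\tau)\le N\eta$.

Every endpoint in $(0,\tau\wedge N)$ is the midpoint of a distinct halved interval that starts before $\tau$. By (15) and Markov's inequality, $\mathbb P_x(t_j<\tau\wedge N)\le1/8$.

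Off $A$ we have $V^*=TV^*$, so $V^*(x)=\mathbb E_x[\gamma^{t_j\wedge\tau}V^*(X_{t_j\wedge\tau})]$. On $A$ we have $U_k=V^*$. Lemma 1(3) and $\gamma^N\le1/e$ now give
$$\|V^*-U_{k+j}\|\le N\eta+\Big(\frac18+\frac1e\Big)\|V^*-U_k\|\le\frac\varepsilon4+\frac12\|V^*-U_k\|.$$
Iterating this inequality,
$$\|V^*-\mathcal M^kr\|\le\varepsilon\qquad\text{for }k\ge C\ell^{4d+9}H^\alpha.\tag{16}$$
Lemma 1(1) transfers the bound to $V_k$. ∎

### A.6 Proof of Theorem 3: Lower Bound

The reward $r\equiv1$ shows that $K\ge1$, so we may assume that $d_*\ge3$ and $H$ is large. Then $G_n$ is bounded. Put
$$n=\lceil H^{2/d_*}\rceil,\qquad\zeta=n^{1-d_*/2}\asymp n/H\asymp H^{-\alpha}.$$
Write $z=\theta b+z_\perp$ with $z_\perp\perp b$, taking $\theta=0$ if $b=0$. Define a Euclidean norm by
$$\|z\|_*^2=\theta^2/n^2+|z_\perp|^2/n .$$
Let $A\subset\mathbb Z^d$ be a maximal set with mutual distances at least $1/8$ in this norm, and let $r=\mathbf 1_A$. Define
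$$f(x)=\mathbb P_x(X_j\in A\text{ for some }0\le j<n),\qquad h=P^nf.$$

**Step 1: $c\zeta\le h\le C\zeta$ everywhere.** For large $n$, every point of $\mathbb R^d$ is within $\|\cdot\|_*$-distance $1/4$ of $A$. Choose $a\in A$ this close to $x+\frac32nb$. At least $\bar n$ times $j\in[n,2n)$ satisfy $|a-x-jb|\le C\sqrt n$. By (R1) and (R4),
$$h(x)\ge c\,\bar n\,n^{-d/2}=c\zeta.$$

For $j\le2n$ and large $n$, we have $|z-jb|^2/n\ge\|z-jb\|_*^2\ge\frac12\|z\|_*^2-4$. Applying this to half of the exponent in (R3) gives
$$\sum_{n\le j<2n}p_j(z)\le Cn^{-d/2}e^{-c\|z\|_*^2}\sum_{n\le j<2n}e^{-c|z-jb|^2/n}\le C\zeta\,e^{-c\|z\|_*^2}.$$
Since $A$ is $1/8$-separated, a volume comparison shows that $\sum_{a\in A}e^{-c\|a-x\|_*^2}\le C$. Hence $h(x)\le C\zeta$.

**Step 2: the optimal value is large.** In each block of $2n$ steps, the walk visits $A$ with conditional probability at least $c\zeta$. Therefore, at every state,
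$$V^*\ge e^{-1}\big(1-(1-c\zeta)^{\lfloor H/2n\rfloor}\big)\ge c_1>0.$$

**Step 3: each iteration gains little.** For $t\le n$, a visit during $[t,t+n)$ occurs during $[0,n)$ or $[n,2n)$, so $P^tf\le f+h$. For $t\ge n$, we have $P^tf=P^{t-n}h\le\|h\|$. Thus $\mathcal Mf\le f+\|h\|$.

Since $r\le f$, Lemma 1(1) gives $V_k\le f+2k\|h\|$. Applying $P^n$ shows that $\inf V_k\le(2k+1)\|h\|$, and so
$$\|V^*-V_k\|\ge c_1-C(2k+1)\zeta.$$
Accuracy $\varepsilon\le c_1/2$ therefore requires $k\ge cH^\alpha$. ∎

### A.7 Proof of Corollary 1

Let $\Gamma=\|V^*-V^\pi\|$, and define
$$\mathcal SV(x)=V^\pi(x)+\sup_\tau\mathbb E_x\big[\gamma^\tau(\mathcal BV-V^\pi)(X_\tau)\big].$$
This operator is monotone and nonexpansive. Conditioning on the first departure gives $V^{[m]}=\mathcal S^mV^\pi$.

Since $V_1\ge\mathcal BV^\pi\ge V^\pi$, the iterates are nondecreasing and stay between $V^\pi$ and $V^*$. Using $(\mathcal B^\pi)^nV=V^\pi+T^n(V-V^\pi)$, we obtain
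$$V_{k+1}\ge\mathcal BV_k,\qquad V_{k+1}-V^\pi\ge\mathcal M(V_k-V^\pi).$$
Hence $V_{k+1+j}-V^\pi\ge\mathcal M^j(\mathcal BV_k-V^\pi)$.

The function $\mathcal BV_k-V^\pi$ takes values in $[0,\Gamma]$. By (16) with accuracy $\varepsilon/m$, there is $j\le CH^\alpha\log^C(mH/\varepsilon)$ such that, for every $k$,
$$V_{k+1+j}\ge\mathcal SV_k-\Gamma\varepsilon/m.$$
Applying this $m$ times proves the corollary. ∎

## Appendix B. Limitations

We count exact, model-based iterations. A highway iteration costs more than a Bellman iteration, so the comparisons in Section 4.3 do not concern running time or sample size. The lower bounds keep the behavioral policy fixed and do not cover variants that add greedy policies during learning.

Theorems 1 and 2 are pointwise and asymptotic, and we have not optimized the condition $H\ge\varepsilon^{-20}$. When there are ties, the two bounds of Theorem 1 need not match. Theorem 3 leaves the power of the logarithm undetermined.
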